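\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\renewcommand{\phi}{\varphi}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\pown}{2^{\nats}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\F}{\mathop{\mathbf{F}\vphantom{a}}\nolimits}
\newcommand{\G}{\mathop{\mathbf{G}\vphantom{a}}\nolimits}
\newcommand{\X}{\mathop{\mathbf{X}\vphantom{a}}\nolimits}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\tsys}{\mathfrak{T}}
\newcommand{\interp}{\mathfrak{I}}
\newcommand{\At}{\forall_{\pi}}
\newcommand{\Et}{\exists_{\pi}}
\newcommand{\Aq}{\forall_{q}}
\newcommand{\Eq}{\exists_{q}}
\newcommand{\sat}{\mathrm{SAT}}
\newcommand{\coind}{\mathrm{coIND}}
\newcommand{\expspace}{\textup{\textsc{ExpSpace}}}
\newcommand{\num}{\mathit{num}}
\newcommand{\zero}{\mathit{zero}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\Add}{\mathit{Add}}
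\newcommand{\Mul}{\mathit{Mul}}
\newcommand{\wf}{\mathit{wf}}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\pack}{\mathit{pack}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}

\title{The Complexity of HyperQPTL Satisfiability\\ for Every Quantifier Prefix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
HyperQPTL and HyperQPTL$^+$ specify hyperproperties by quantifying over traces and over propositions. Regaud and Zimmermann proved that HyperQPTL satisfiability is $\Sigma^2_1$-complete, and that satisfiability, finite-state satisfiability, and model-checking for HyperQPTL$^+$ are equivalent to truth in third-order arithmetic.

We strengthen both theorems to classifications. For every fixed quantifier prefix, HyperQPTL satisfiability is complete for an explicitly given class: a space class, an odd level of the analytical hierarchy, the sets that are coinductive over second-order arithmetic, or $\Sigma^2_1$. Three quantifiers are necessary and sufficient for $\Sigma^2_1$-hardness, and the hard prefix $\forall q\,\exists\pi\,\forall\pi'$ lies in a fragment previously reported to be decidable. For HyperQPTL$^+$, we fix the trace quantifiers and leave the propositional ones unrestricted. The three problems are then decidable, $\Sigma^2_1$-complete, $\Pi^2_1$-complete, or equivalent to truth in third-order arithmetic, depending only on which kinds of trace quantifiers follow the first one.
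\end{abstract}

\section{Introduction}

Many requirements, in particular on information flow, compare several executions of a system. They are known as hyperproperties~\cite{CS}. HyperLTL~\cite{CFKMRS} specifies them by placing quantifiers over traces in front of a temporal formula. HyperQPTL~\cite{Rabe} adds quantifiers that choose one sequence of truth values for a proposition, common to all traces. In HyperQPTL$^+$~\cite{FHHT}, these quantifiers relabel each trace separately. Three decision problems are usually studied for such logics:
\begin{itemize}
\item Satisfiability asks whether a sentence holds in some nonempty set of traces.
\item Finite-state satisfiability asks whether it holds in some finite transition system.
\item Model-checking asks whether it holds in a given finite transition system.
\end{itemize}

HyperLTL satisfiability is $\Sigma^1_1$-complete~\cite{FKTZ}. Regaud and Zimmermann~\cite{RZ} showed that HyperQPTL satisfiability is $\Sigma^2_1$-complete, i.e., as hard as existential third-order arithmetic, and that all three problems for HyperQPTL$^+$ are equivalent to truth in full third-order arithmetic. Related results cover second-order~\cite{FRZ,RZfrag} and asynchronous~\cite{RZasync} hyperlogics. The HyperQPTL lower bound of~\cite{RZ} spends a trace quantifier on every first- and second-order quantifier of an arithmetic sentence, and further ones on addition and multiplication. Specifications, in contrast, tend to have very few quantifiers. So, which quantifier prefixes are responsible for the complexity?

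For HyperLTL, satisfiability is decidable if no universal quantifier precedes an existential one~\cite{FH}, and one alternation already yields the full complexity~\cite{MZ,BCFHK}. Coenen et al.~\cite[Theorem~4.2]{CFHH} state that the decidability result extends to HyperQPTL, where fragments are defined by the trace quantifiers alone; see also~\cite[Section~3]{FHHT} and, for a related first-order logic, \cite{CHO}. We show that this statement needs a further restriction: the prefix $\forall q\,\exists\pi\,\forall\pi'$ meets the condition, but it is as hard as the whole logic.

More generally, we determine the complexity of HyperQPTL satisfiability for every fixed prefix (Theorem~\ref{thm_main} in Section~\ref{sec_hq}). We write a prefix as a word over the letters $\At,\Et$ for trace quantifiers and $\Aq,\Eq$ for propositional ones, each letter binding a single variable. Table~\ref{tab} shows the result. Besides the $\Sigma^2_1$-complete prefixes, there are prefixes that are complete for $\Sigma^1_1$, $\Sigma^1_3$, $\Sigma^1_5$, and so on, but none for an even level. Others are complete for the class $\coind$ of coinductive sets, which lies strictly between the analytical hierarchy and $\Sigma^2_1$.

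\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Condition on the prefix & Example & Complete for\\
\midrule
no $\At$, or neither $\At\Et$ nor $\Aq\Et$ & $\Et\Aq\At$ (here $h=2$) & $(h-1)$-\expspace\\
no $\Aq\Et$ & $\At\Et(\Aq\Eq)^k\At$ & $\Sigma^1_{2k+1}$\\
in $\set{\Et,\Eq}^*\,\Aq^*\,\At\,\set{\Et,\Aq,\Eq}^*$ & $\Aq\At\Et$ & $\coind$\\
all others & $\Aq\Et\At$ & $\Sigma^2_1$\\
\bottomrule
\end{tabular}
\caption{HyperQPTL satisfiability for a fixed prefix. The first matching row applies, and excluded patterns are read as subsequences. The numbers $h$ and $k$ are defined in Subsection~\ref{subsec_sat}.}
\label{tab}
\end{table}

For HyperQPTL$^+$, we classify the three problems for every fixed sequence of trace quantifiers, with arbitrary propositional quantification (Theorem~\ref{thm_plus} in Section~\ref{sec_plus}). They are decidable for one trace quantifier. Otherwise, they are $\Sigma^2_1$-complete if all trace quantifiers after the first are universal, $\Pi^2_1$-complete if all of these are existential, and equivalent to truth in third-order arithmetic if both kinds occur among them. Thus, exactly three trace quantifiers are needed for the full complexity.

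We use the two general upper bounds of~\cite{RZ}, and we share with that paper the representation of numbers by singletons and of sets of sets by marked traces. Other borrowed ideas are credited where they are used.

\section{Preliminaries}

Let $\nats=\set{0,1,2,\ldots}$. A trace over a finite set $\ap$ of propositions is a word $t\in(2^{\ap})^\omega$. Its \emph{track} for $p\in\ap$ is $t[p]=\set{i\mid p\in t(i)}\subseteq\nats$, and its projection to $P\subseteq\ap$ keeps the tracks for $P$ only. A transition system $\tsys$ is a finite directed graph without dead ends, with at least one initial vertex and with vertex labels in $2^{\ap}$. The label sequences of its infinite paths from initial vertices form the nonempty set $\mathrm{Tr}(\tsys)$.

\paragraph{QPTL.}
A \emph{temporal formula} is built from propositions using $\neg$, $\vee$, $\X$, and $\F$. The other Boolean connectives and $\G=\neg\F\neg$ are abbreviations. Each proposition is assigned a subset of $\nats$, the positions at which it holds. The formula $\X\alpha$ holds at $i$ if $\alpha$ holds at $i+1$, and $\F\alpha$ holds at $i$ if $\alpha$ holds at some $j\ge i$. A formula is true if it holds at $0$. We abbreviate $\G(x\leftrightarrow y)$ by $x\approx y$, also componentwise for tuples, and let
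\[
\num(x)=\F x\wedge\G(x\to\X\G\neg x),\quad
\zero(x)=\num(x)\wedge x,\quad
\suc(x,y)=\num(x)\wedge\num(y)\wedge\F(x\wedge\X y).
\]
These say that $x$ is a singleton, that $x=\set0$, and that $(x,y)=(\set n,\set{n+1})$ for some $n$. A QPTL formula is a temporal formula preceded by quantifiers over propositions. We need two known results.
\begin{description}
\item[(Q1)] A QPTL formula can be translated effectively into a deterministic Muller automaton~\cite{Buechi,McN}. Hence, its truth is an arithmetical property of the formula and the sets assigned to its free propositions.
\item[(Q2)] For $h\ge1$, truth of QPTL sentences with $h$ alternating quantifier blocks, starting with an existential one, is $(h-1)$-\expspace-complete, where $0$-\expspace{} is \textsc{PSpace}~\cite{SVW}. By negation, this also holds if the first block is universal.
\end{description}

\paragraph{Arithmetic.}
We work in ZFC. Completeness refers to polynomial-time reductions for space classes and to computable many-one reductions otherwise. In arithmetic, first-, second-, and third-order variables range over numbers, sets of numbers, and sets of such sets. We may assume that all atoms have the form $x<y$, $x+y=z$, $x\cdot y=z$, $x\in Y$, or $Y\in\cY$. A formula is \emph{second-order} if it has no third-order quantifier; it may have free third-order variables. A $\Sigma^2_1$ formula ($\Pi^2_1$ formula) is a second-order formula preceded by existential (universal) third-order quantifiers. The same names denote the classes of subsets of $\nats$ that such formulas define without parameters. For the analytical hierarchy, with levels $\Sigma^1_n$, see~\cite{Rogers}.

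Traces, tuples of sets, and sequences of sets are tacitly coded by single sets, and relations on sets by sets of sets. By such codings and the axiom of choice, a quantifier can be pulled in front of a quantifier of lower order. This has three standard consequences. Number quantifiers do not raise the level in the analytical hierarchy. Both $\Sigma^2_1$ and $\Pi^2_1$ formulas are effectively closed under $\wedge$, $\vee$, and first- and second-order quantification. Finally, every sentence can be rewritten effectively so that its third-order quantifiers come first. We also use that truth of $\Sigma^2_1$ sentences is $\Sigma^2_1$-complete and thus, by diagonalization, not in $\Pi^2_1$.

\paragraph{Fixed points.}
A monotone operator $\Gamma$ on subsets of $\pown$ has a greatest fixed point $\nu\Gamma$, which is the union of all $\cZ$ with $\cZ\subseteq\Gamma(\cZ)$. A second-order formula $\vartheta(X,\cZ)$ with no other free variables, in which $\cZ$ occurs only positively, defines the monotone operator $\Gamma(\cZ)=\set{X\mid\vartheta(X,\cZ)}$. The class $\coind$ of \emph{coinductive} sets (cf.~\cite{Mos}) consists of the sets $\set{n\mid\set n\in\nu\Gamma}$ for such operators. The following lemma is the classical argument by stages.

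\begin{lemma}\label{lem_gfp}
Let $\Gamma$ be monotone, and let $X\in\Gamma(\cZ)$ be defined by a $\Pi^2_1$ formula, possibly with parameters. From it, one can compute a $\Pi^2_1$ formula defining $X\in\nu\Gamma$.
\end{lemma}

\begin{proof}
We claim that $X\notin\nu\Gamma$ if and only if there are a set $\cW\ni X$ and a well-founded relation $\prec$ on $\cW$ with
\[
Y\notin\Gamma(\pown\setminus\set{Y'\mid Y'\prec Y})\qquad\text{for all }Y\in\cW.
\]
This condition is $\Sigma^2_1$, as the absence of infinite descending sequences is a second-order property.

Assume the condition holds. If $\cW\cap\nu\Gamma$ had a $\prec$-minimal element $Y$, then $\nu\Gamma$ would contain no predecessor of $Y$. Then $Y\in\Gamma(\nu\Gamma)$ and monotonicity contradict the condition. So $\cW\cap\nu\Gamma$ is empty. Conversely, let $\cZ_0=\pown$ and $\cZ_{\alpha+1}=\Gamma(\cZ_\alpha)$, with intersections at limit ordinals. This sequence decreases to $\nu\Gamma$. Each $Y$ in $\cW=\pown\setminus\nu\Gamma$ lies in $\cZ_\alpha\setminus\cZ_{\alpha+1}$ for a unique $\alpha$. If $\prec$ compares these ordinals, then the complement of the set of predecessors of $Y$ is $\cZ_\alpha$, as required.
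\end{proof}

Thus, $\coind\subseteq\Sigma^2_1\cap\Pi^2_1$. Also, $\coind$ contains all analytical sets, as $\vartheta$ need not mention $\cZ$. So, a $\coind$-complete problem is neither analytical nor $\Sigma^2_1$-hard.

\section{HyperQPTL}\label{sec_hq}

After defining the logic, we develop the encodings behind our lower bounds, and then classify the prefixes.

\subsection{Syntax and Semantics}

A HyperQPTL formula is a sequence of quantifiers $\exists\pi$, $\forall\pi$, $\exists q$, $\forall q$, followed by a \emph{matrix}. The matrix is a temporal formula over labeled propositions $p_\pi$, with $p\in\ap$ and $\pi$ a trace variable, and unlabeled propositions $q\notin\ap$. In a sentence, all trace variables and unlabeled propositions are bound. Over a set $T$ of traces, trace variables range over $T$, unlabeled propositions range over $\pown$, and $p_\pi$ denotes the $p$-track of the trace assigned to $\pi$. We write $T\models\phi$ if the sentence $\phi$ is true over $T$, and call $T$ a model if it is moreover nonempty.

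In~\cite{RZ}, a quantifier over $q$ instead overwrites the $q$-track of all traces in $T$. To pass to our convention, give the quantified propositions distinct fresh names, and replace $q_\pi$ by the proposition bound by the last quantifier over $q$ before that of $\pi$, if there is one. This does not change the sequence of quantifiers.

The \emph{prefix} of a sentence is the word over $\set{\At,\Et,\Aq,\Eq}$ that lists its quantifiers. For a nonempty word $w$, let $\sat(w)$ be the satisfiability problem for sentences with prefix $w$, where $\ap$ is part of the input. We say that $w$ \emph{contains} $u$ if $u$ is a subsequence of $w$, not necessarily a contiguous one. In this case, $\sat(u)$ reduces to $\sat(w)$ by adding vacuous quantifiers. We often use that adjacent universal quantifiers commute, that a formula without $\At$ stays true when $T$ grows, and that a formula without $\Et$ stays true when $T$ shrinks.

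\subsection{Arithmetic on Tracks}

A \emph{track formula} is a formula of first-order logic whose variables range over $\pown$. Its atoms are temporal formulas, with variables as propositions, and relational atoms $R(z_1,\ldots,z_d)$. An interpretation $\interp$ assigns a relation $R^{\interp}\subseteq(\pown)^d$ to each relation symbol $R$. A \emph{rule} for $R$ is a track sentence
\[
\forall x_1\ldots\forall x_d.\ R(x_1,\ldots,x_d)\to\delta_R(x_1,\ldots,x_d),
\]
where $\delta_R$ is built from atoms using only $\wedge,\vee,\exists,\forall$. Note that a negated temporal formula is an atom. The two \emph{arithmetic rules} are given by
\begin{align*}
\delta_{\Add}(x,y,z)&=\num(x)\wedge\big[(\zero(y)\wedge z\approx x)\vee\exists y'\exists z'.\ \suc(y',y)\wedge\suc(z',z)\wedge\Add(x,y',z')\big],\\
\delta_{\Mul}(x,y,z)&=\num(x)\wedge\big[(\zero(y)\wedge\zero(z))\vee\exists y'\exists z'.\ \suc(y',y)\wedge\Mul(x,y',z')\wedge\Add(z',x,z)\big].
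\end{align*}
We identify numbers with singletons and third-order variables with unary relation symbols. An interpretation is \emph{standard} if $\Add$ and $\Mul$ are the graphs of addition and multiplication. Then it satisfies both rules.

\begin{lemma}\label{lem_arith}
From a second-order formula $\vartheta$, one can compute a track formula $\vartheta^\circ$ that is equivalent to $\vartheta$ in standard interpretations and implies $\vartheta$ in all interpretations satisfying the arithmetic rules. If all third-order variables occur only positively in $\vartheta$, then $\vartheta^\circ$ is built from atoms using only $\wedge,\vee,\exists,\forall$.
\end{lemma}

\begin{proof}
Push negations to the atoms. Replace $\neg(x+y=z)$ by $\exists z'.\ x+y=z'\wedge(z<z'\vee z'<z)$, and likewise for products. Then relativize number quantifiers to $\num$, translate $x<y$ to $\F(x\wedge\X\F y)$ and $x\in Y$ to $\F(x\wedge Y)$, and turn the other atoms into relational ones. This gives $\vartheta^\circ$, which is equivalent to $\vartheta$ in standard interpretations.

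If the arithmetic rules hold, then $\Add$ and $\Mul$ contain only triples of numbers. By induction on $y$, $\Add(x,y,z)$ implies $x+y=z$. By another such induction, $\Mul(x,y,z)$ implies $x\cdot y=z$. Both symbols occur only positively in $\vartheta^\circ$, so $\vartheta^\circ$ stays true when they are enlarged to the full graphs.
\end{proof}

Next, we remove all quantifier alternation from track sentences. A \emph{constraint} $(I,O,\rho)$ consists of disjoint finite sets $I$ and $O$ of propositions and a matrix $\rho(\pi,\pi')$ over the $p_\pi$ and $p_{\pi'}$ with $p\in I\cup O$. A \emph{solution} is a set $S$ of traces over $I\cup O$ whose projection to $I$ is all of $(2^I)^\omega$, and such that $\rho(t,t')$ holds for all $t,t'\in S$. Given distinguished propositions $x_1,\ldots,x_d\in I$ and $b\in O$, we say that $S$ \emph{decides} $\cR\subseteq(\pown)^d$ if
\[
0\in t[b]\iff(t[x_1],\ldots,t[x_d])\in\cR\qquad\text{for all }t\in S.
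\]
The next proof adapts the normal form for existential second-order logic due to Enderton~\cite{End} and Walkoe~\cite{Wal}. Compare also the reduction of HyperLTL satisfiability to the prefixes $\At^2\Et^*$ in~\cite{MZ}.

\begin{lemma}\label{lem_constraint}
From a track sentence $\chi$ and a $d$-ary relation symbol $R$, one can compute a constraint with distinguished propositions $x_1,\ldots,x_d,b$ such that:
\begin{enumerate}
\item If $\interp$ satisfies $\chi$, then some solution decides $R^{\interp}$.
\item Every solution decides $R^{\interp}$ for some $\interp$ that satisfies $\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\chi$ as $\forall x_1\exists y_1\ldots\forall x_m\exists y_m.\,\beta$ with $\beta$ quantifier-free and $m\ge d$. Let $A$ consist of the relational atoms of $\beta$ and the atom $R(x_1,\ldots,x_d)$. Take a fresh proposition $b_\alpha$ for each $\alpha\in A$, and let $b$ be the one for $R(x_1,\ldots,x_d)$. Put $I=\set{x_1,\ldots,x_m}$ and $O=\set{y_1,\ldots,y_m}\cup\set{b_\alpha\mid\alpha\in A}$. Thus, a trace carries a variable assignment and a truth value for each atom in $A$. Let $\rho$ be the conjunction of
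\begin{itemize}
\item[(a)] $\beta$, with each $\alpha\in A$ replaced by $b_\alpha$ and all propositions labeled by $\pi$,
\item[(b)] $\big(\bigwedge_{j\le i}(x_j)_\pi\approx(x_j)_{\pi'}\big)\to(y_i)_\pi\approx(y_i)_{\pi'}$ for each $i\le m$, and
\item[(c)] $\vec z_\pi\approx\vec u_{\pi'}\to\big((b_\alpha)_\pi\leftrightarrow(b_{\alpha'})_{\pi'}\big)$ for all atoms $\alpha=R'(\vec z)$ and $\alpha'=R'(\vec u)$ in $A$ with the same symbol $R'$, including $\alpha=\alpha'$.
\end{itemize}

If $\interp$ satisfies $\chi$, choose Skolem functions for the $y_i$. Extend each assignment to the $x_i$ by the values of these functions and by the truth values of the atoms in $\interp$. The resulting traces form a solution that decides $R^{\interp}$.

Conversely, let $S$ be a solution. Let $\interp$ interpret each symbol $R'$ as the set of tuples $t[\vec z]$ with $t\in S$, $\alpha=R'(\vec z)\in A$, and $0\in t[b_\alpha]$. By (c), an atom $\alpha\in A$ is true in $\interp$ under the assignment carried by $t\in S$ if and only if $0\in t[b_\alpha]$. Hence, $S$ decides $R^{\interp}$, and by (a) each of these assignments satisfies $\beta$. All values of $x_1,\ldots,x_m$ occur in $S$, and by (b) the value of $y_i$ depends only on those of $x_1,\ldots,x_i$. So $S$ provides Skolem functions showing that $\interp$ satisfies $\chi$.
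\end{proof}

Finally, a propositional quantifier binds only one track, so we need to store several tracks in one.

\begin{lemma}\label{lem_pack}
For each $m\ge1$ there are an injection $\pack\colon(\pown)^m\to\pown$ and a temporal formula $\wf(q)$ defining its image. For each temporal formula $\alpha(\vec x_1,\ldots,\vec x_h)$ over $m$-tuples $\vec x_i$, there is a temporal formula $\alpha^\sharp(q_1,\ldots,q_h)$ such that $\alpha(\vec X_1,\ldots,\vec X_h)$ is equivalent to $\alpha^\sharp(\pack(\vec X_1),\ldots,\pack(\vec X_h))$. Both formulas are computable in time polynomial in $m+|\alpha|$.
\end{lemma}

\begin{proof}
View sets as binary sequences. Let $\pack(X_1,\ldots,X_m)$ be the concatenation of the blocks
\[
1\,1\,0\ X_1(n)\,0\ X_2(n)\,0\ \cdots\ X_m(n)\,0\qquad(n=0,1,2,\ldots),
\]
each of length $\ell=2m+3$. On such a sequence, $\tick(q)=q\wedge\X q$ holds exactly at the multiples of $\ell$. The image is defined by
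\[
\wf(q)=\tick(q)\wedge\G\Big(\tick(q)\to\Big(\X^\ell\tick(q)\wedge\bigwedge\nolimits_{j=0}^m\X^{2j+2}\neg q\Big)\Big).
\]
Translate the $j$-th component of $\vec x_i$ to $\X^{2j+1}q_i$, keep the Boolean connectives, and put $(\X\alpha)^\sharp=\X^\ell\alpha^\sharp$ and $(\F\alpha)^\sharp=\F(\tick(q_1)\wedge\alpha^\sharp)$. By induction, $\alpha$ holds at $n$ if and only if $\alpha^\sharp$ holds at $\ell n$.
\end{proof}

\subsection{HyperQPTL Satisfiability}\label{subsec_sat}

We go through Table~\ref{tab} from the bottom to the top, giving lower bounds before upper bounds.

\paragraph{The hardest prefixes.}
Combining the three lemmas yields hard constraints with only two tracks.

\begin{lemma}\label{lem_two}
From a $\Sigma^2_1$ sentence $\eta$, one can compute a constraint $(\set x,\set y,\rho)$ that has a solution if and only if $\eta$ is true.
\end{lemma}

\begin{proof}
Let $\eta=\exists\cY_1\ldots\exists\cY_n.\,\vartheta$. By Lemma~\ref{lem_arith}, $\eta$ is true if and only if some interpretation satisfies $\vartheta^\circ$ and the arithmetic rules. Lemma~\ref{lem_constraint}, with any choice of $R$, gives a constraint $(I,O,\rho_0)$ that is solvable exactly in this case. Unused propositions do not affect solvability, so assume $|I|=|O|=m$. Then $\rho_0$ is a temporal formula over four $m$-tuples, and we put
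\[
\rho=\big(\wf(x_\pi)\to\wf(y_\pi)\big)\wedge\big((\wf(x_\pi)\wedge\wf(x_{\pi'}))\to\rho_0^\sharp(x_\pi,y_\pi,x_{\pi'},y_{\pi'})\big).
\]
Given a solution of the old constraint, pack the $I$-tracks and the $O$-tracks of each trace, and add all traces whose $x$-track violates $\wf$. This solves the new constraint. Given a solution of the new one, unpack the traces whose $x$-track satisfies $\wf$. This solves the old one.
\end{proof}

\begin{lemma}\label{lem_top}
$\sat(w)$ is $\Sigma^2_1$-hard for $w=\Aq\Et\At$, $w=\Aq\Eq\At\Et$, and $w=\Aq\At\At\Et$, even if $|\ap|=2$.
\end{lemma}

\begin{proof}
For a constraint as in Lemma~\ref{lem_two}, consider
\begin{align*}
&\forall q\,\exists\pi\,\forall\pi'.\ q\approx x_\pi\wedge\rho(\pi,\pi'),\\
&\forall q\,\exists r\,\forall\pi'\,\exists\pi.\ q\approx x_\pi\wedge r\approx y_\pi\wedge\rho(\pi,\pi'),\\
&\forall q\,\forall\pi\,\forall\pi'\,\exists\pi''.\ q\approx x_{\pi''}\wedge\rho(\pi,\pi').
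\end{align*}
Each solution is a model of all three sentences, and each model of the third is a solution. Let $T$ be a model of the first or second. For every value $X$ of $q$, there is a trace $t_X\in T$ with $t_X[x]=X$ such that $\rho(t_X,t')$ holds for all $t'\in T$. For the second sentence, this uses that $T$ is nonempty and that the values of $q$ and $r$ determine the witness for $\pi$. Hence, $\set{t_X\mid X\subseteq\nats}$ is a solution.
\end{proof}

\paragraph{The coinductive prefixes.}
Let $U=\set{\Et,\Eq}^*\,\Aq^*\,\At\,\set{\Et,\Aq,\Eq}^*$. For these prefixes, models are closed under unions once the leading existential quantifiers are instantiated. This leads to greatest fixed points, as it does for the largest models of $\At\Et^*$ sentences in~\cite{BCFHK} and for inclusion logic~\cite{GH}.

\begin{lemma}\label{lem_coind_lb}
$\sat(\Aq\At\Et)$ is $\coind$-hard.
\end{lemma}

\begin{proof}
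Let $L=\set{n\mid\set n\in\nu\Gamma}$, where $\Gamma$ is defined by $\vartheta(X,\cZ)$. Consider the arithmetic rules, the rule for $\cZ$ with $\delta_{\cZ}=\vartheta^\circ$, and the sentence $\chi=\exists x.\ \num(x)\wedge\X^n x\wedge\cZ(x)$. Then $n\in L$ if and only if some interpretation satisfies $\chi$ and the three rules. Indeed, if $n\in L$, take the standard interpretation with $\cZ=\nu\Gamma$. Conversely, the rules and Lemma~\ref{lem_arith} imply $\cZ\subseteq\Gamma(\cZ)$, so $\set n\in\cZ\subseteq\nu\Gamma$.

We now let traces be positions in the evaluation game of these formulas, with $q$ choosing the opponent's move. Let $\Phi$ be the set of subformulas of $\chi$ and of the three formulas $\delta_R$, where atoms are not decomposed. Let $V$ be the set of variables in $\chi$ and the rules, and let $\ap=V\cup\set{c^\gamma\mid\gamma\in\Phi}$. The $V$-tracks of a trace $t$ form a variable assignment, and we say that $t$ \emph{claims} $\gamma$ if $0\in t[c^\gamma]$. Write $\mathit{keep}(W)$ for $\bigwedge_{x\in W}x_\pi\approx x_{\pi'}$ and define $\mu_\gamma$ as follows:
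\[
\begin{array}{l@{\qquad}l}
\gamma&\mu_\gamma\\\hline
\text{a temporal atom}&\gamma\text{, with all propositions labeled by }\pi\\[2pt]
\gamma_0\vee\gamma_1&\mathit{keep}(V)\wedge(c^{\gamma_0}_{\pi'}\vee c^{\gamma_1}_{\pi'})\\[2pt]
\gamma_0\wedge\gamma_1&\mathit{keep}(V)\wedge(\neg\X q\to c^{\gamma_0}_{\pi'})\wedge(\X q\to c^{\gamma_1}_{\pi'})\\[2pt]
\exists x.\,\gamma_0&\mathit{keep}(V\setminus\set x)\wedge c^{\gamma_0}_{\pi'}\\[2pt]
\forall x.\,\gamma_0&\mathit{keep}(V\setminus\set x)\wedge c^{\gamma_0}_{\pi'}\wedge\G(x_{\pi'}\leftrightarrow\X q)\\[2pt]
R(\vec z)&\vec x_{\pi'}\approx\vec z_\pi\wedge c^{\delta_R}_{\pi'}
\end{array}
\]
In the last line, $\vec x$ is the tuple of variables quantified at the front of the rule for $R$. Let
\[
\phi=\forall q\,\forall\pi\,\exists\pi'.\ (q\to c^{\chi}_{\pi'})\wedge\Big(\neg q\to\bigwedge\nolimits_{\gamma\in\Phi}(c^\gamma_\pi\to\mu_\gamma)\Big).
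\]

Suppose $\interp$ satisfies $\chi$ and the rules. Let $T$ contain the traces that claim exactly one formula, where this formula is true in $\interp$ under their assignment. Some trace in $T$ claims $\chi$, and it serves as $\pi'$ if $0\in q$. If $0\notin q$ and $\pi$ claims $\gamma$, the truth of $\gamma$ provides a trace in $T$ satisfying $\mu_\gamma$. For $\gamma=R(\vec z)$, this uses the rule for $R$. So $T$ is a model of $\phi$.

Conversely, let $T$ be a model of $\phi$. Interpret each $R$ as $\set{t[\vec x]\mid t\in T\text{ claims }\delta_R}$. By induction on $\gamma$, if $t\in T$ claims $\gamma$, then $\gamma$ is true under the assignment of $t$. For atoms, this is immediate from $\mu_\gamma$ and the choice of the interpretation. For $\vee$ and $\exists$, apply the induction hypothesis to a witness for $\pi'$ for $q=\emptyset$. For $\wedge$ and $\forall$, do so for every value of $q$ with $0\notin q$; these values select both conjuncts and all values of $x$, respectively. Applied to the $\delta_R$, the claim shows that the rules hold. As $T$ is nonempty, choosing $q=\set0$ yields a trace that claims $\chi$. So $\chi$ holds as well.
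\end{proof}

\begin{lemma}\label{lem_coind_ub}
If $w\in U$, then $\sat(w)$ is in $\coind$.
\end{lemma}

\begin{proof}
After commuting universal quantifiers, a sentence with prefix $w$ and code $n$ has the form $\exists\vec z\,\forall\pi.\,\chi_n$, where $\vec z$ lists trace variables and propositions, and $\chi_n$ has no $\At$. Code triples $\langle n,\vec a,t\rangle$, with $\vec a$ values for $\vec z$ and $t$ a trace, by sets that are not singletons. For $\cZ\subseteq\pown$, let $\cZ_{n,\vec a}=\set{t\mid\langle n,\vec a,t\rangle\in\cZ}$. For the codes $n$ of sentences with prefix $w$, let $\Gamma(\cZ)$ contain
\begin{itemize}
\item $\langle n,\vec a,t\rangle$, if $\chi_n$ is true over $\cZ_{n,\vec a}$ when $\vec z$ and $\pi$ are assigned $\vec a$ and $t$, and
\item $\set n$, if for some $\vec a$ the set $\cZ_{n,\vec a}$ is nonempty and contains the traces that $\vec a$ assigns to trace variables.
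\end{itemize}
Since $w$ is fixed, (Q1) shows that a single second-order formula defines $\Gamma$. This formula is positive in $\cZ$, as all trace quantifiers of $\chi_n$ are existential.

If $T$ is a model of the sentence with witnesses $\vec a$, then $\cZ=\set{\set n}\cup\set{\langle n,\vec a,t\rangle\mid t\in T}$ satisfies $\cZ\subseteq\Gamma(\cZ)$. Hence, $\set n\in\nu\Gamma$. Conversely, let $\set n\in\cZ=\nu\Gamma$, and take $\vec a$ as in the second item. By the first item, $\cZ_{n,\vec a}$ is a model.
\end{proof}

\paragraph{The analytical prefixes.}
If $w$ contains $\At$, let $k(w)$ be the largest $k$ such that $w$ contains $(\Aq\Eq)^k\At$. The case $k=0$ of the next lemma is close to known $\Sigma^1_1$-hardness results~\cite{KL,FKTZ,BCFHK}, and a countdown similar to ours appears in~\cite{BCFHK}.

\begin{lemma}\label{lem_ana_lb}
$\sat(\At\Et)$ is $\Sigma^1_1$-hard, and $\sat(\At\Et(\Aq\Eq)^k\At)$ is $\Sigma^1_{2k+1}$-hard for each $k\ge1$.
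\end{lemma}

\begin{proof}
Let $k\ge0$ and $L\in\Sigma^1_{2k+1}$. By Kleene's normal form~\cite{Rogers}, there is a decidable predicate $P$ with
\[
n\in L\iff\exists f_0\forall f_1\ldots\exists f_{2k}\,\forall m.\ P(n,f_0|_m,\ldots,f_{2k}|_m),
\]
where $f_i\colon\nats\to\nats$ and $f|_m$ lists the first $m$ values of $f$. Identify $f$ with the infinite set $0^{f(0)}10^{f(1)}1\cdots$, and tuples $(X_0,\ldots,X_{2k})$ of sets with infinite words over $B=\set{0,1}^{2k+1}$. Fix $n$. Call $u\in B^*$ \emph{bad} if, for some $m$, each component of $u$ has at least $m$ ones, and the first $m$ values of the functions determined in this way falsify $P$. With $\exists^\infty$ and $\forall^\infty$ ranging over infinite sets, we have
\begin{equation}\label{eq_bad}
n\in L\iff\exists^\infty X_0\,\forall^\infty X_1\ldots\exists^\infty X_{2k}.\ (X_0,\ldots,X_{2k})\text{ does not begin with a bad word}.
\end{equation}

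From $n$, we compute a deterministic Turing machine that starts on a blank one-way infinite tape, runs forever, and enumerates the bad words as follows. Its tape alphabet includes $B$. Whenever it is in a special state $\mathit{show}$, the tape holds a bad word, followed only by symbols outside $B$. Every bad word is shown at some time.

We encode configurations on traces, with one proposition per tape symbol and one per state, the latter holding at the head position. A matrix $\mathit{init}(\pi)$ says that $\pi$ encodes the initial configuration. Each letter of a successor configuration is determined by the old letters at distance at most one. So, using $\X$ and $\G$, we obtain a matrix $\mathit{next}(\pi,\pi')$ which, whenever $\pi$ encodes a configuration, says that $\pi'$ encodes its successor. We add a track $x$ for $X_0$, a time budget $d$, and a countdown $c$, and define
\begin{align*}
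\phi_1=\forall\pi\,\exists\pi'.\ &\num(c_\pi)\wedge\num(d_\pi)\wedge\G\F x_\pi\wedge x_\pi\approx x_{\pi'}\\
&\wedge\big(\zero(c_\pi)\to(\mathit{init}(\pi')\wedge\suc(d_\pi,d_{\pi'})\wedge c_{\pi'}\approx d_{\pi'})\big)\\
&\wedge\big(\neg\zero(c_\pi)\to(\mathit{next}(\pi,\pi')\wedge d_\pi\approx d_{\pi'}\wedge\suc(c_{\pi'},c_\pi))\big),\\
\phi_2=\forall^\infty q_1\,&\exists^\infty q_2\ldots\exists^\infty q_{2k}\,\forall\sigma.\ \neg\Big(\F\mathit{show}_\sigma\wedge\G\bigwedge\nolimits_{s\in B}\big(s_\sigma\to[(x_\sigma,q_1,\ldots,q_{2k})=s]\big)\Big).
\end{align*}
Here, the square bracket is the conjunction of literals saying that the current truth values form the letter $s$. Thus, the matrix of $\phi_2$ says that $\sigma$ does not show a word with which $(x_\sigma,q_1,\ldots,q_{2k})$ begins. The quantifiers over infinite sets are expressed by guards $\G\F q_i$, which can be moved into the matrix. So, for $k\ge1$, the conjunction $\phi_1\wedge\phi_2$ has a prenex form with the required prefix. For $k=0$, we identify $\sigma$ with $\pi$.

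Suppose $X_0$ witnesses~\eqref{eq_bad}. For $i\le j$, let $t_{i,j}$ encode the configuration after $i$ steps, with $x=X_0$, $d=\set j$, and $c=\set{j-i}$. These traces satisfy $\phi_1$: the witness for $t_{i,j}$ is $t_{i+1,j}$ if $i<j$, and $t_{0,j+1}$ otherwise. They satisfy $\phi_2$, as they show only bad words.

Conversely, let $T$ be a model of $\phi_1\wedge\phi_2$. Start with any trace of $T$ and repeatedly pass to a witness for $\pi'$. All traces in this sequence have the same infinite $x$-track $X_0$. The countdown reaches zero infinitely often, and each time the machine is restarted with a larger budget. Hence, every bad word is shown by a trace of $T$ with $x$-track $X_0$. So $\phi_2$ implies that $X_0$ witnesses~\eqref{eq_bad}.
\end{proof}

The upper bound extends the countable-model argument for HyperLTL~\cite{FZ,FKTZ}.

\begin{lemma}\label{lem_ana_ub}
If $w$ contains $\At\Et$, but not $\Aq\Et$, then $\sat(w)$ is in $\Sigma^1_{2k(w)+1}$.
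\end{lemma}

\begin{proof}
Let $T$ be a model of a sentence $\phi$ with prefix $w$. Choose Skolem functions for the existential quantifiers up to the last $\Et$. Their arguments are traces only, as no $\Aq$ occurs in that part. Close one trace of $T$ under the trace-valued Skolem functions. This gives a countable subset of $T$, which is still a model, since the rest of $\phi$ has no $\Et$. Thus, $\phi$ is satisfiable if and only if there is a set coding a sequence $t_0,t_1,\ldots$ of traces such that $\phi$ holds when its trace quantifiers are read as number quantifiers over indices.

We count the set quantifiers in this statement. Write $w=w_1w_2$, with $w_1$ as short as possible such that it includes every $\Et$ and every $\Eq$ that precedes some $\At$. Then $w_2\in\set{\At,\Aq}^*\set{\Aq,\Eq}^*$. After commuting universal quantifiers, the subformula starting with $w_2$ consists of number quantifiers followed by a QPTL formula. By (Q1), it is arithmetical, uniformly in $\phi$.

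If $w_1$ ends in $\Et$, then it has no $\Aq$. Otherwise, it ends in an $\Eq$ that precedes some $\At$. In both cases, the propositional quantifiers of $w_1$ form a word in $\Eq^*(\Aq^+\Eq^+)^j$ with $j\le k(w)$. Together with the existential quantifier for the sequence of traces, we obtain at most $2k(w)+1$ blocks of set quantifiers.
\end{proof}

\paragraph{The decidable prefixes.}
Call $w$ \emph{tame} if it has no $\At$, or if it contains neither $\At\Et$ nor $\Aq\Et$. Obtain $\hat w$ from $w$ by replacing each $\Et$ by $\Eq$ and, if $\At$ occurs, deleting all its occurrences and putting one $\Eq$ in front. Let $h(w)$ be the number of maximal blocks of equal letters in $\hat w$. The following upper bound is the known reduction~\cite{FH,CFHH}, with a count of the alternations.

\begin{lemma}\label{lem_tame}
If $w$ is nonempty and tame, then $\sat(w)$ is $(h(w)-1)$-\expspace-complete.
\end{lemma}

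\begin{proof}
Let $h=h(w)$. By (Q2), it suffices to give reductions from and to truth of QPTL sentences whose blocks alternate as in $\hat w$. Given such a sentence, pad its blocks to equal length, apply Lemma~\ref{lem_pack}, and relativize the new quantifiers to $\wf$. This yields, in polynomial time, an equivalent sentence $\xi=Q_1q_1\ldots Q_hq_h.\,\alpha$ with one proposition per block.

First, let $w$ have no $\At$. A sentence with prefix $w$ is satisfiable if and only if it holds in the set of all traces. For the lower bound, let one quantifier from each block take the role of $Q_iq_i$, writing $p_\pi$ for $q_i$ if it is a trace quantifier $\exists\pi$, and let the others be vacuous. For the upper bound, replace each $\exists\pi$ by existential quantifiers over the tracks of $\pi$.

Now, let $w$ have an $\At$. Then $w\in\set{\Et,\Eq}^*\set{\At,\Aq,\Eq}^*$ and $Q_1=\exists$, and all blocks of $\hat w$ but the first stem from propositional quantifiers of $w$. For the lower bound, use these blocks for $q_2,\ldots,q_h$. Write $p_\pi$ for $q_1$, where $\pi$ is universally quantified, and let the other quantifiers be vacuous. The resulting sentence is preserved under nonempty subsets, so it is satisfiable if and only if it has a model $\set t$. And $\set t$ is a model if and only if $t[p]$ is a witness for $q_1$ in $\xi$.

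For the upper bound, put a vacuous $\exists\pi_0$ in front, and let $\pi_0,\ldots,\pi_r$ be the existential trace variables. Their witnesses in any model again form a model. So, working from the inside out, replace each subformula $\forall\pi.\,\chi$ by $\bigwedge_{i\le r}\chi[\pi_i/\pi]$. The conjuncts have the same prefix. After renaming bound variables, we merge their prefixes quantifier by quantifier, which creates no new alternation. Finally, quantify over the tracks of $\pi_i$ instead of $\pi_i$. The resulting QPTL sentence has $h$ blocks, and is true if and only if the input is satisfiable. Its size is polynomial, as $w$ is fixed.
\end{proof}

It remains to check that the lemmas cover all prefixes.

\begin{theorem}\label{thm_main}
Let $w\in\set{\At,\Et,\Aq,\Eq}^+$.
\begin{enumerate}
\item If $w$ is tame, then $\sat(w)$ is $(h(w)-1)$-\expspace-complete.
\item If $w$ contains $\At\Et$, but not $\Aq\Et$, then $\sat(w)$ is $\Sigma^1_{2k(w)+1}$-complete.
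\item If $w$ contains $\Aq\Et$ and is in $U$, then $\sat(w)$ is $\coind$-complete.
\item In all other cases, $\sat(w)$ is $\Sigma^2_1$-complete.
\end{enumerate}
In particular, $\Aq\Et\At$ is the unique shortest prefix for which satisfiability is $\Sigma^2_1$-hard.
\end{theorem}

\begin{proof}
Item~1 is Lemma~\ref{lem_tame}. In Item~2, every $\Aq$ comes after the last $\Et$. So, if $k(w)\ge1$, then $w$ contains $\At\Et(\Aq\Eq)^{k(w)}\At$. Hence, Lemmas~\ref{lem_ana_lb} and~\ref{lem_ana_ub} apply. In Item~3, an $\Et$ that follows an $\Aq$ also follows the $\At$. Thus, $w$ contains $\Aq\At\Et$ or $\At\Aq\Et$, and Lemmas~\ref{lem_coind_lb} and~\ref{lem_coind_ub} apply.

In Item~4, membership holds for all of HyperQPTL~\cite[Theorem~2]{RZ}. For hardness, note that $w$ contains $\At$ and $\Aq\Et$, and is not in $U$. If some $\At$ follows the last $\Et$, then $w$ contains $\Aq\Et\At$. So assume that every $\At$ precedes the last $\Et$. If there are at least two, then $w$ contains $\Aq\At\At\Et$, up to the order of the universal quantifiers. Otherwise, $w=u\At v$, where $u$ and $v$ have no $\At$ and $v$ has an $\Et$. As $w\notin U$, the word $u$ contains $\Aq\Et$ or $\Aq\Eq$. Then $w$ contains $\Aq\Et\At$ or $\Aq\Eq\At\Et$. In all cases, Lemma~\ref{lem_top} applies.

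The last claim follows from this case analysis, since the problems in Items~1 to~3 are in $\Pi^2_1$.
\end{proof}

\section{HyperQPTL$^+$}\label{sec_plus}

We now turn to non-uniform propositional quantification, reusing constraints for the lower bounds and fixed points for the upper bounds.

\subsection{Syntax and Semantics}

We follow the definition in~\cite{FHHT,RZ}. The matrix of a HyperQPTL$^+$ formula contains only labeled propositions, and propositional quantifiers bind elements of $\ap$. A sentence is a formula without free trace variables. For $P\subseteq\ap$, a set $T'$ of traces is a \emph{$P$-variant} of $T$ if both have the same projection to $\ap\setminus P$. The formula $\exists q.\,\phi$ (respectively $\forall q.\,\phi$) is true over $T$ if $\phi$ is true over some (respectively every) $q$-variant of $T$. Traces that are already assigned to variables do not change. Trace quantifiers range over the current set, which we allow to be empty, although models must be nonempty. A system $\tsys$ satisfies $\phi$ if $\mathrm{Tr}(\tsys)\models\phi$.

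A block $\exists P$ or $\forall P$ of quantifiers over $P=\set{q_1,\ldots,q_m}$ ranges over exactly the $P$-variants $T'$ of $T$. To reach $T'$, consider all pairs $(t,t')\in T\times T'$ that agree outside $P$, and copy the tracks for $q_1,\ldots,q_m$ from $t'$ to $t$ one at a time. We write $[T]_q$ for the largest $q$-variant of $T$, which consists of the traces that agree outside $q$ with some trace of $T$. We note:
\begin{description}
\item[(V)] If $S\subseteq T$, then every $q$-variant $T'$ of $T$ includes a $q$-variant of $S$, namely $T'\cap[S]_q$.
\end{description}

The \emph{trace prefix} of a sentence is the word over $\set{\forall,\exists}$ that lists its trace quantifiers. Fixing it restricts neither the number nor the positions of the propositional quantifiers. Negating a sentence dualizes its trace prefix.

\subsection{Lower Bounds}

A sentence $\phi$ \emph{expresses} a sentence $\eta$ of arithmetic if, for every nonempty $T$, we have $T\models\phi$ if and only if $\eta$ is true. A computable map from $\eta$ to such a $\phi$ yields reductions to all three of our problems at once.

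\begin{lemma}\label{lem_plus_two}
Every $\Sigma^2_1$ sentence can be expressed effectively with each of the trace prefixes $\forall\forall$ and $\exists\forall$. Every $\Pi^2_1$ sentence can be expressed effectively with each of $\exists\exists$ and $\forall\exists$.
\end{lemma}

\begin{proof}
Let $\eta$ be a $\Sigma^2_1$ sentence, and take $\rho$ from Lemma~\ref{lem_two}. Then $\forall x\,\exists y\,\forall\pi\,\forall\pi'.\,\rho$ expresses $\eta$. Indeed, given a solution $S$ and any $x$-variant of $T$, overwrite the $y$-track of each trace so that its projection to $\set{x,y}$ lies in $S$. Conversely, if the sentence holds in $T\ne\emptyset$, then the $y$-variant chosen for $[T]_x$ projects to a solution.

Hence, $\exists x\,\forall y\,\exists\pi\,\exists\pi'.\,\neg\rho$ expresses $\neg\eta$. Let $\vec z=(x,y)$, view $\rho$ as a formula $\rho(\vec z_\pi,\vec z_{\pi'})$, and let $\vec u$ and $\vec v$ be pairs of fresh propositions. Over nonempty sets $T$, the subformula $\exists\pi\,\exists\pi'.\,\neg\rho$ is equivalent to
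\[
\exists\vec u\,\exists\vec v\,\forall\pi\,\exists\pi'.\ \big(\neg\rho(\vec u_\pi,\vec v_\pi)\vee\neg\rho(\vec v_\pi,\vec u_\pi)\big)\wedge\vec z_{\pi'}\approx\vec u_\pi\wedge\vec u_{\pi'}\approx\vec v_\pi\wedge\vec v_{\pi'}\approx\vec u_\pi.
\]
If $t,t'\in T$ violate $\rho$, replace each trace by two copies, with $(\vec u,\vec v)$-tracks $(t[\vec z],t'[\vec z])$ and $(t'[\vec z],t[\vec z])$. This variant satisfies the displayed formula. Conversely, take any trace $s$ of a suitable variant, a witness $s'$ for $s$, and a witness $s''$ for $s'$. Then $s'[\vec z]=s[\vec u]$ and $s''[\vec z]=s[\vec v]$. These are $\vec z$-tracks of traces in $T$, and they violate $\rho$ in one of the two orders.

So $\neg\eta$ can also be expressed with $\forall\exists$, and negating once more expresses $\eta$ with $\exists\forall$.
\end{proof}

With a third trace quantifier, a solution can be tied to the current set of traces. The construction parallels the use of inclusion and exclusion atoms in team semantics~\cite{Gal}.

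\begin{lemma}\label{lem_plus_three}
Every sentence of third-order arithmetic can be expressed effectively with each of the trace prefixes $\forall\forall\exists$, $\forall\exists\forall$, $\exists\exists\forall$, and $\exists\forall\exists$.
\end{lemma}

\begin{proof}
By negation, it suffices to treat the first two. Let $\eta=Q_1\cY_1\ldots Q_n\cY_n.\,\vartheta$, with $\vartheta$ second-order and $n\ge1$. Take propositions $\vec p=(p_1,\ldots,p_{2n})$ and put
\[
\cR(T)=\set{t[\vec p\,]\mid t\in T},\qquad\cY_i(T)=\set{t[p_{2i-1}]\mid t\in T,\ 0\in t[p_{2i}]}.
\]
Let $R$ be a $2n$-ary symbol. Let $\chi$ be the conjunction of $\vartheta^\circ$, the arithmetic rules, and the track sentences
\[
\forall x.\ \cY_i(x)\leftrightarrow\exists\vec z.\,\big(R(\vec z)\wedge z_{2i-1}\approx x\wedge z_{2i}\big)\qquad(1\le i\le n),
\]
where the temporal atom $z_{2i}$ says $0\in z_{2i}$. By Lemma~\ref{lem_arith}, $\vartheta(\cY_1(T),\ldots,\cY_n(T))$ is true if and only if some $\interp$ with $R^{\interp}=\cR(T)$ satisfies $\chi$. Apply Lemma~\ref{lem_constraint} to obtain a constraint $(I,O,\rho)$ over fresh propositions, with distinguished $\vec x$ and $b$. A solution decides at most one relation, as all values of $\vec x$ occur in it. So, $\vartheta(\cY_1(T),\ldots,\cY_n(T))$ is true if and only if some solution decides $\cR(T)$. Define
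\[
\theta=\forall I\,\exists O\,\forall\pi\,\forall\pi'\,\exists\pi''.\ \rho(\pi,\pi')\wedge(\vec x_\pi\approx\vec p_{\pi'}\to b_\pi)\wedge(b_\pi\to\vec x_\pi\approx\vec p_{\pi''}).
\]
No conjunct mentions both $\pi'$ and $\pi''$, so their quantifiers may be swapped over nonempty sets. Quantifying $I$ and $O$ does not change $\cR(T)$. The remainder of $\theta$ therefore says that $\rho$ holds for all pairs of current traces, and that each current trace $t$ has $0\in t[b]$ if and only if $t[\vec x]\in\cR(T)$.

Consequently, a nonempty $T$ satisfies $\theta$ if and only if some solution decides $\cR(T)$. Given such a solution, we use it to overwrite the $O$-tracks in any $I$-variant. Conversely, the $O$-variant chosen for the largest $I$-variant of $T$ projects to such a solution.

Finally, passing to a $\set{p_{2i-1},p_{2i}}$-variant of a nonempty $T$ leaves $\cY_j(T)$ unchanged for $j\ne i$, and can give $\cY_i(T)$ any value: add all possible $p_{2i-1}$-tracks, and mark the desired ones with $p_{2i}$. So the sentence $Q_1p_1Q_1p_2\ldots Q_np_{2n-1}Q_np_{2n}.\,\theta$ expresses $\eta$.
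\end{proof}

\subsection{Upper Bounds}

Each propositional quantifier ranges over third-order objects. Nevertheless, their alternation does not lead beyond $\Sigma^2_1$ or $\Pi^2_1$ for the remaining trace prefixes.

\begin{lemma}\label{lem_plus_exists}
A formula without universal trace quantifiers stays true when $T$ grows. Its truth, as a property of $T$ and the traces assigned to its free variables, is effectively $\Pi^2_1$.
\end{lemma}

\begin{proof}
We use induction. A matrix does not depend on $T$ and is arithmetical by (Q1). A quantifier $\exists\pi$ preserves both properties. By the induction hypothesis, $\exists q.\,\chi$ is true over $T$ if and only if $\chi$ is true over $[T]_q$. This set grows with $T$ and is second-order definable from $T$, which gives both properties. For $\forall q.\,\chi$, the first property follows from (V), and the definition gains only a universal third-order quantifier.
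\end{proof}

For a sentence $\phi$, let $K_\phi(T)$ be the union of all $S\subseteq T$ with $S\models\phi$. Clearly, $K_\phi$ is monotone.

\begin{lemma}\label{lem_kernel}
Let $\phi$ have a trace prefix in $\forall\exists^*$. Then $K_\phi(T)\models\phi$ for every $T$, and $t\in K_\phi(T)$ is effectively a $\Pi^2_1$ property of $t$ and $T$.
\end{lemma}

\begin{proof}
We use induction on the number of quantifiers in front of the universal trace quantifier.

Let $\phi=\forall\pi.\,\chi$. Let $\Gamma(S)$ be the set of $t\in T$ such that $\chi$ is true over $S$ when $\pi$ is assigned $t$. By Lemma~\ref{lem_plus_exists}, $\Gamma$ is monotone and $\Pi^2_1$. The subsets of $T$ that satisfy $\phi$ are exactly the $S$ with $S\subseteq\Gamma(S)$. Hence, $K_\phi(T)=\nu\Gamma$ is one of them, and Lemma~\ref{lem_gfp} applies.

Let $\phi=\exists q.\,\psi$. Put $M=K_\psi([T]_q)$ and $S_0=T\cap[M]_q$. As $M\subseteq[T]_q$, the set $M$ is a $q$-variant of $S_0$. Since $M\models\psi$, we get $S_0\models\phi$. If any $S\subseteq T$ has a $q$-variant $S'\models\psi$, then $S'\subseteq[T]_q$, so $S'\subseteq M$, and thus $S\subseteq S_0$. Therefore, $K_\phi(T)=S_0$. Membership in $S_0$ is $\Pi^2_1$, as passing from $M$ to $[M]_q$ takes only a second-order quantifier.

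Let $\phi=\forall q.\,\psi$. Define
\[
\Gamma(S)=\set{t\in T\mid t\in[K_\psi(S')]_q\text{ for every $q$-variant $S'$ of $S$}}.
\]
This operator is $\Pi^2_1$, and it is monotone by (V) and the monotonicity of $K_\psi$. As in the first case, it suffices to show for $S\subseteq T$ that $S\models\phi$ if and only if $S\subseteq\Gamma(S)$.

If $S\models\phi$, then every $q$-variant $S'$ of $S$ has $K_\psi(S')=S'$ and $S\subseteq[S']_q$. So $S\subseteq\Gamma(S)$. Conversely, let $S\subseteq\Gamma(S)$, let $S'$ be a $q$-variant of $S$, and let $t'\in S'$. Obtain $S''$ from $S'$ by deleting all traces other than $t'$ that agree with $t'$ outside $q$. Then $S''$ is still a $q$-variant of $S$. Some $t\in S$ agrees with $t'$ outside $q$, and $t\in\Gamma(S)$ gives $t\in[K_\psi(S'')]_q$. The only trace of $S''$ that can witness this is $t'$. So $t'\in K_\psi(S'')\subseteq K_\psi(S')$. As $t'$ was arbitrary, $S'=K_\psi(S')$, which satisfies $\psi$. Hence, $S\models\phi$.
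\end{proof}

\begin{lemma}\label{lem_plus_one}
All three problems are decidable for sentences with one trace quantifier.
\end{lemma}

\begin{proof}
Propositional quantifiers after the trace quantifier have no effect, so we drop them. For the trace prefix $\forall$, we compute an $\omega$-regular language $L$ such that $T\models\phi$ if and only if $T\subseteq L$. Start with the language of the matrix. A quantifier $\exists q$ turns $L$ into $[L]_q$, and $\forall q$ turns it into $\set{t\mid[\set t]_q\subseteq L}$. By negation, a sentence with trace prefix $\exists$ says that $T\cap L\ne\emptyset$, again for a computable $\omega$-regular $L$. Both conditions are decidable for $T=\mathrm{Tr}(\tsys)$. Both satisfiability problems amount to $L\ne\emptyset$, since a nonempty $L$ contains an ultimately periodic trace, which is the only trace of some transition system.
\end{proof}

Together, these lemmas give the second classification.

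\begin{theorem}\label{thm_plus}
Let $v\in\set{\forall,\exists}^+$. For HyperQPTL$^+$ sentences with trace prefix $v$ and arbitrary propositional quantifiers, satisfiability, finite-state satisfiability, and model-checking are
\begin{enumerate}
\item decidable if $|v|=1$,
\item $\Sigma^2_1$-complete if $v\in\set{\forall,\exists}\,\forall^+$,
\item $\Pi^2_1$-complete if $v\in\set{\forall,\exists}\,\exists^+$, and
\item equivalent to truth in third-order arithmetic otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
Item~1 is Lemma~\ref{lem_plus_one}. In Item~4, both letters occur in $v$ after its first position, so $v$ contains one of the words of Lemma~\ref{lem_plus_three}. The upper bound holds for all of HyperQPTL$^+$~\cite[Theorem~3]{RZ}. The lower bounds in Items~2 and~3 follow from Lemma~\ref{lem_plus_two}.

For the upper bounds in these two items, we translate each instance into a sentence of the respective class. In Item~3, $T\models\phi$ is effectively a $\Pi^2_1$ property of $T$. For $v\in\exists^+$ this is Lemma~\ref{lem_plus_exists}, and for $v\in\forall\exists^+$ it is equivalent to $T\subseteq K_\phi(T)$ by Lemma~\ref{lem_kernel}. By negation, $T\models\phi$ is effectively $\Sigma^2_1$ in Item~2. The set $\mathrm{Tr}(\tsys)$ is second-order definable from a number coding $\tsys$. This settles model-checking and, with one more number quantifier, finite-state satisfiability.

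For satisfiability in Item~2, we quantify existentially over a nonempty $T$. In Item~3, let $T$ be the set of all traces. Then $\phi$ is satisfiable if and only if $T\models\phi$ in case $v\in\exists^+$, and if and only if $K_\phi(T)\ne\emptyset$ in case $v\in\forall\exists^+$. Both conditions are $\Pi^2_1$.
\end{proof}

\section{Conclusion}

We gave matching upper and lower bounds for HyperQPTL satisfiability under every fixed quantifier prefix. The order of the quantifiers matters greatly: satisfiability is \expspace-complete for $\Et\Aq\At$, $\Sigma^1_1$-complete for $\At\Et\Aq$, $\coind$-complete for $\Aq\At\Et$, and $\Sigma^2_1$-complete for $\Aq\Et\At$. For HyperQPTL$^+$, we classified satisfiability, finite-state satisfiability, and model-checking by trace prefix. We leave open the finer classification for HyperQPTL$^+$ in which the propositional quantifiers are fixed as well.

\end{document}
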